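# Reverse replay of stored loops and geodesic replay of cognitive maps in networks with a long delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hippocampal circuits replay experienced sequences both forwards and in reverse. A recent ring model attributes this to a transmission delay rather than to symmetric plasticity, based on simulations and a single-mode approximation. We prove that the mechanism is general and identify what controls it. We study rate networks $\tau\dot r(t)=-r(t)+F(r(t-d))$. Suppose that a smooth network stores a closed sequence as an exponentially attracting loop, which it advances by a fixed step. If $d/\tau$ is large, an open set of cues is replayed in strictly reversed order for all time. No symmetry of the weights, the code or the learning rule is assumed, and the result tolerates small changes of the network whose size does not shrink with the delay. Conversely, slow replay in both directions forces the sequence to close up approximately. For attracting manifolds of any dimension, advanced by an isometry, slow replay converges to a geometric heat flow as $d/\tau\to\infty$. If pattern completion is unbiased, this is the harmonic map flow. Replay then keeps the homotopy class of its cue forever and, outside a bounded number of transients, stays near geodesics of the stored manifold. Our thresholds on $d/\tau$ are not explicit.

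## I. Introduction

During rest, hippocampal neurons repeat the firing sequences of earlier behavior, often in reversed order [1, 2]. Temporally asymmetric Hebbian learning accounts naturally for forward replay [3], but it strengthens only the connections that point forward in time. Models of reverse replay have therefore usually relied on symmetric connectivity [4, 5].

Reich, Cook, Obermayer and Vilimelis Aceituno [6] proposed an alternative. In their ring model, asymmetric learning and a transmission delay produce waves in both directions, at a discrete set of speeds. Their analysis keeps one Fourier mode of a translation-invariant field, which leaves the scope of the mechanism open. Real circuits are irregular and their plasticity rule is uncertain. The grid-cell activity that motivates the ring lies on a torus [7], where a straight run usually never closes. The analysis also does not say which mode a cue selects.

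In this study, we address these questions for smooth networks with a single delay that is long compared with the firing rate time constant. Theorem 1 shows that every such network that stores an attracting loop, and advances it by a fixed step, also replays it in reverse for all time. So does every nearby network, uniformly in the delay. Proposition 2 gives a converse for slow replay. Theorem 2 derives the equation that governs slow replay on an attracting manifold advanced by an isometry. Under an additional assumption on pattern completion, Theorem 3 shows that replay relaxes to geodesics in the homotopy class of the cue. Topology can then decide whether reverse replay is stable: we give two locally identical maps that differ in exactly this respect.

## II. Network Model and Learning

In this section, we define what it means for a network to store a map, and verify the definition for a Hebbian ring.

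### A. Neural activity

The state $r(t)$ lies in a real Banach space $X$ with norm $|\cdot|$, which covers finite networks and neural fields. It obeys

$$\tau\dot r(t)=-r(t)+F(r(t-d)),\qquad t>0. \tag{1}$$

A *cue* is a $C^1$ history on $[-d,0]$. We measure time in units of $\tau$ and write $L=d+1$ for the total latency. To compare with a reference network $F_0$, we also use

$$\dot r(t)=-r(t)+F_0(r(t-d))+\eta(t), \tag{2}$$

where the continuous disturbance $\eta$ may represent noise or errors in the weights.

### B. Stored maps

Let $M$ be a compact connected smooth Riemannian manifold without boundary, and let $f$ be an isometry of $M$.

**Definition.** The network $F_0$ *stores* $(M,f)$ if there is a smooth embedding $\xi:M\to X$ such that $F_0$ is $C^6$ near $\xi(M)$ and

$$F_0\circ\xi=\xi\circ f,\qquad \operatorname{dist}(F_0^n x)\le C\lambda^n\operatorname{dist}(x) \tag{3}$$

for some $\lambda\in(0,1)$ and all $x$ near $\xi(M)$. Here $\operatorname{dist}$ is the distance to $\xi(M)$. It *stores a loop with step* $\alpha$ if $M=\mathbb R/\mathbb Z$ and $f(p)=p+\alpha$.

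For a loop, $p$ is the time within a periodic experience and $\xi(p)$ is the pattern at that time. Equation (3) says that the network predicts the experience a fixed time ahead and corrects small errors. It says nothing about how this was learned, and $\xi$ need have no symmetry.

A compact manifold with a compact Lie group of isometries embeds isometrically and equivariantly in an orthogonal representation [8]. We apply this to the closure of $\{f^n\}$. Thus $M\subset\mathbb R^m$, and $f$ is the restriction of an orthogonal matrix $R$.

Nearby states have an asymptotic position, in the sense of Fenichel [9]. Appendix A gives a direct proof.

**Lemma 1.** *On a tube $U$ around $\xi(M)$ there is a $C^5$ map $\Theta:U\to M$, with bounded derivatives, such that*

$$\Theta\xi=\mathrm{id},\qquad \Theta F_0=f\Theta,\qquad |F_0^nx-\xi(f^n\Theta x)|\le C\lambda^n\operatorname{dist}(x). \tag{4}$$

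We call $\theta(t)=\Theta(r(t))$ the *decoded position*. On a loop, $\vartheta(t)$ denotes a continuous real lift of it. Activity is *$c$-slow* on an interval if $\operatorname{dist}(r)\le c$ and $|\dot r|\le c$ there. For a cue, this includes the right derivative at $0$ given by the equation.

### C. The Hebbian ring

Let the rate during learning be a traveling profile $r_0(x-t)$ on the ring, with time in periods. Let $\chi$ be the autocorrelation of $r_0$, and let $\Delta$ be the delay in periods. One lap of the differential Hebbian rule of Ref. [6], without decay, gives

$$\int_0^1 r_0(y-t+\Delta)\,\partial_t r_0(x-t)\,dt=-\chi'(x-y-\Delta)=:w(x-y).$$

During replay, the recurrent current $u=w*r$ obeys Eq. (1) with the map $F_0(u)=w*H(u)$, where $H$ is the Heaviside function.

**Proposition 1.** *Suppose that $\chi$ is smooth and $\chi'<0$ on $(0,\frac12)$. Then $F_0$ stores a loop in $C^6(\mathbb R/\mathbb Z)$, with step $\alpha=\Delta+\frac14$ and code $\xi(p)(x)=\chi(x-p)-\chi(x-p+\frac12)$.*

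*Proof.* Let $u$ be positive exactly on $(p-h,p+h)$, with $0<h<\frac12$ and simple zeros. The zeros are $C^6$ functions of $u$, and

$$F_0(u)(x)=\chi(z-h)-\chi(z+h),\qquad z=x-p-\Delta .$$

Since $\chi$ is even and unimodal, this is positive exactly for $z\in(0,\frac12)$, and its zeros are simple. The new active arc has center $p+\alpha$ and half-width $\frac14$. For $h=\frac14$, the formula equals $\xi(p+\alpha)$. Hence $F_0\xi=\xi f$, and $F_0^2$ maps a neighborhood of $\xi(M)$ into $\xi(M)$. This gives Eq. (3). ∎

Here $\Theta(u)$ is the center of the active arc.

## III. Replay Solutions

In this section, we show that stored loops are reversible, that a loop is needed, and how replay evolves on a general map.

### A. Reverse replay of loops

**Theorem 1.** *Let $F_0$ store a loop with step $\alpha$. Fix $\kappa>0$ and an integer $k$ with $\alpha+k\neq0$. There are $\delta>0$ and $d_0$ with the following property. For every $C^1$ network $F$ with $\|F-F_0\|_{C^1(U)}\le\delta$ and every $d\ge d_0$, there is a nonempty $C^1$-open set of cues whose solutions of Eq. (1) exist for all $t\ge0$ and satisfy*

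$$|r-\xi(\theta)|+|\dot r|\le\kappa,\qquad (\alpha+k)\,\dot\vartheta(t)>0,\qquad |\vartheta(t)-\vartheta(t-d)-(\alpha+k)|\le\kappa .$$

For $k<-\alpha$, the network visits the stored patterns in strictly reversed order forever, at about $|\alpha+k|$ laps per delay. Any finite set of these modes coexists in one network once $\delta$ is small and $d$ is large. The open set is described in Appendix D, and it contains uniform sweeps $r(t)=\xi(\nu t)$.

The tolerance $\delta$ does not depend on $d$. The smoothing that equalizes the replay speed has strength only $L^{-2}$ per delay, so a fixed perturbation overwhelms it when the delay is long. Replay may then become very uneven, with pauses and quick transitions. The theorem says that its order and mean speed survive.

The proof combines two facts. An invariant cone of velocities preserves the direction of replay as long as activity is slow. Conversely, replay in a fixed direction covers a bounded distance per delay, and a rescaling argument shows that this keeps it slow.

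### B. A loop is necessary

**Proposition 2.** *Let $F$ be Lipschitz and let $\xi$ be any curve in $X$. Suppose that two solutions $r_\pm$ of Eq. (1) satisfy $|r_\pm-\xi(p_\pm)|\le\kappa$ and $|\dot r_\pm|\le\kappa$ on $[0,d]$, and that $p_+(0)=p_-(0)$. Then*

$$|\xi(p_+(d))-\xi(p_-(d))|\le(4+2\operatorname{Lip}F)\,\kappa .$$

*Proof.* By Eq. (1), $|r_\pm(d)-F(r_\pm(0))|\le\kappa$. So both patterns are within $(2+\operatorname{Lip}F)\kappa$ of $F(\xi(p_+(0)))$. ∎

If $p_+$ runs forwards and $p_-$ backwards, the two replays must nearly meet again after one delay. Unless both barely move, the sequence has to close up.

### C. Low-dimensional dynamics

Temporal filtering mixes neighboring patterns, and pattern completion returns the mixture to the map. The second-order effect of this on position is

$$B(p)[v,v]=\frac{d^2}{dh^2}\Big|_{h=0}\Theta\big(\xi(p)+h\,D\xi(p)v\big),\qquad v\in T_pM .$$

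We average it along the stored dynamics:

$$\bar B(p)[v,v]=\lim_{n\to\infty}\frac1n\sum_{j<n}R^{-j}B(R^jp)[R^jv,R^jv]. \tag{5}$$

By equidistribution, the limit is uniform for $|v|\le1$ and equals the Haar average over the closure of $\{R^j\}$. So $\bar B$ is $C^3$ and $f$-invariant. Since $B$ is the acceleration of a curve in $M$, its normal part is the second fundamental form $\mathrm{II}$. Hence $\bar B=\mathrm{II}-\Gamma$ for a tangent-valued tensor $\Gamma$, which we call the *bias*.

The network is *unbiased* if $\Gamma=0$. This holds in two natural cases.

* $X$ is a Hilbert space, $\xi$ is isometric, and $F_0$ maps each state to the successor of the nearest stored pattern. Then $\Theta$ is the nearest-point projection, and $B$ is normal to $M$.
* For each $p$, an isometry of $M$ fixes $p$, reverses $T_pM$, and is intertwined by $\xi$ and $\Theta$ with a bounded linear map of $X$. The tangential part of $B(p)$ then equals its own negative. This covers Proposition 1. It also covers a field on a flat torus with a shifted even kernel, if it stores an even bump.

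On a loop with irrational step, $\Gamma$ is constant by invariance.

A path $\gamma:\mathbb R\to M$ is *twisted* if $\gamma(s+1)=f\gamma(s)$. It is determined by its restriction to $[-1,0]$. The positions in transit along the delay form the *window*

$$\omega_t(s)=\theta(t+sd),\qquad s\in[-1,0].$$

For $O(1/L)$-slow activity and $\eta=O(1/L)$, Eq. (2) gives $\omega_t(0)=f\omega_t(-1)+O(1/L)$. Uniform limits of such windows are therefore twisted. Their evolution is given by

$$\gamma_T=\tfrac12\big(\gamma_{ss}-\bar B(\gamma)[\gamma_s,\gamma_s]\big)=\tfrac12\big(\nabla_s\gamma_s+\Gamma(\gamma_s,\gamma_s)\big). \tag{6}$$

For $\Gamma=0$, this is the harmonic map heat flow [10].

**Theorem 2.** *Let $F_0$ store $(M,f)$ and fix $K$. Consider a sequence of solutions of Eq. (2) with $L\to\infty$, $\sup|\eta|=o(L^{-2})$ and $K/L$-slow cues whose windows $\omega_0$ converge uniformly to $\gamma^0$. Suppose that Eq. (6) has a twisted solution $\gamma$ with initial value $\gamma^0$, continuous on $[0,T_*]\times\mathbb R$ and classical for $T>0$, with $\gamma_s$ bounded. Then the solutions are $O(1/L)$-slow up to time $T_*L^3$, and*

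$$\sup_{0\le t\le T_*L^3}\big|r(t)-\xi\big(\gamma(t/L^3,\,t/L)\big)\big|\to0 .$$

*For every $T_0>0$, also $L\dot\theta(t)-\gamma_s(t/L^3,t/L)\to0$ uniformly on $[T_0L^3,T_*L^3]$.*

The proof is in Appendix E. For the Hebbian ring, the lines $\gamma=(\alpha+k)s$ give the speeds $(k+\frac14+\Delta)/(d+\tau)$. These agree with the linear approximation of Ref. [6], now without the single-mode assumption.

## IV. Replay Stability Analysis

Theorem 2 covers a finite range of the slow time $T$. In this section, we describe replay for all time.

The *energy* of a window or twisted path is $E(\omega)=\int_{-1}^0|\omega'|^2\,ds$. Its critical points among twisted paths are the twisted geodesics, the isometry-invariant geodesics of Grove [11]. The *class* of a twisted path is its homotopy class among twisted paths. The class of a window is obtained by closing its small gap with the shortest geodesic.

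**Theorem 3.** *Let $F_0$ store $(M,f)$. Assume that $\Gamma=0$, or that $M$ is a loop and $\Gamma$ is constant. For all $K,\kappa>0$ there are $L_0$, $\delta>0$ and $n_*$ with the following property. If $L\ge L_0$, $\sup|\eta|\le\delta L^{-2}$ and the cue is $K/L$-slow, then the solution of Eq. (2) exists and is $O(1/L)$-slow for all $t\ge0$. Moreover:*

1. *The class of $\omega_t$ is that of $\omega_0$ for all $t\ge0$.*
2. *$E(\omega_t)\le E(\omega_0)+\kappa$ for all $t\ge L^3$.*
3. *Outside at most $n_*$ time intervals of length $L^3$, the window $\omega_t$ is within $\kappa$ in $C^1$ of a twisted geodesic of that class.*

The proof is in Appendix F. By part 2, a cue with nearly the least energy in its class keeps nearly the least energy forever. In the following consequences, $L$ is large depending on the cue's bound $K$ and on $\kappa$.

**Mode selection.** On a loop, the classes are labeled by $k\in\mathbb Z$, and the twisted geodesics of class $k$ have velocity $\alpha+k$. Every slow cue in a class with $\alpha+k<0$ therefore turns into nearly uniform reverse replay. The cue may be disordered and may change direction many times. Only its winding number matters.

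**Grid-cell tori.** Let $M=\mathbb R^n/\mathbb Z^n$ be flat, with $n\ge2$. Let $f$ be the translation by $\alpha\neq0$, and let $\Gamma=0$. The classes are labeled by $k\in\mathbb Z^n$, and eventually $|d\,\dot\theta-(\alpha+k)|\le\kappa$. Replay thus follows nearly straight routes, in a dense set of directions that were never experienced.

By Dirichlet's approximation theorem, there are integers $q\ge2$ and $k\in\mathbb Z^n$ with $q\alpha+k$ arbitrarily small. The velocity $\alpha+k$ is then arbitrarily close to $-(q-1)\alpha$. Even a run that never closes can be replayed in reverse, with arbitrarily small error in direction.

**Dependence on topology.** Let $F_0(z)=e^{i\alpha}z/|z|$ on $\mathbb C^2$, with $0<\alpha<\pi/2$. This is a two-component version of the reduced model of Ref. [6], and it stores $S^3$ without bias. A twisted geodesic contains both $z$ and $e^{i\alpha}z$, so it has the form $e^{i(\alpha+2\pi k)s}z$.

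Every reverse geodesic is longer than $\pi$. It therefore contains a conjugate point and has arbitrarily small perturbations of lower energy [12]. By Theorem 3, such a perturbation ends near a slower geodesic. In particular, every cue with energy below $(2\pi-\alpha)^2$ by a fixed margin ends in forward replay.

Now store the same motion on $S^3/\{\pm1\}=SO(3)$, using the nearest-pattern network. The twisted geodesics are $e^{i(\alpha+\pi k)s}z$, and the class is the parity of $k$. The reverse geodesic $k=-1$ minimizes energy in the odd class. Every odd cue with energy below $(\pi+\alpha)^2$ by a fixed margin ends in reverse replay. The two maps have the same local geometry and local dynamics, but only the second has a stable reverse mode in this limit.

## V. Robustness

In this section, we apply Theorem 1 to a finite Hebbian network with irregular preferred positions $x_i$ and imperfect weights:

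$$\dot h_i(t)=-h_i(t)+\frac1N\sum_{j=1}^N\big(w(x_i-x_j)+J_{ij}\big)\,\sigma\big(g\,h_j(t-d)\big). \tag{7}$$

Here $\sigma$ is the logistic function and $w$ is a fixed kernel as in Proposition 1. The errors $J_{ij}$ may come, for example, from noise during a single exposure.

**Corollary.** *Fix $\kappa>0$ and an integer $k$ with $\alpha+k\ne0$. There is $d_0$, and for every sufficiently large gain $g$ there is $\zeta>0$, such that the following holds. Suppose that $d\ge d_0$, that $|J_{ij}|\le\zeta^2$, and that the empirical distribution of the $x_i$ is within Wasserstein distance $\zeta$ of the uniform one. Then an open set of cues satisfies $|h_i(t)-\xi(\vartheta(t))(x_i)|\le\kappa$ for all $i$ and $t\ge0$, with $\vartheta$ as in Theorem 1.*

*Proof.* On $X=C^6(\mathbb R/\mathbb Z)\times\ell^\infty$, with the sum norm, $F_0(u,z)=(w*H(u),0)$ stores the loop. Put $h_j=u(x_j)+\zeta z_j$, with $\zeta\le1$, and

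$$F(u,z)=\Big(\frac1N\sum_jw(\cdot-x_j)\sigma(gh_j),\ \Big(\frac1{N\zeta}\sum_jJ_{ij}\sigma(gh_j)\Big)_{i\le N}\Big),$$

where the remaining coordinates are zero. Equation (1) for this $F$ implies Eq. (7).

On $U$, the two zeros $y_1,y_2$ of $u$ are uniformly simple. As $g\to\infty$, we have $\sigma(gu)\to H(u)$ in $L^1$. Also $g\sigma'(gu)\to\sum_l\delta_{y_l}/|u'(y_l)|$ against test functions bounded in $C^1$. Both limits are uniform on $U$, so $w*\sigma(gu)\to w*H(u)$ in $C^1(U)$. For fixed $g$, the $C^1(U)$ distance from $F$ to $(w*\sigma(gu),0)$ is $O(\zeta)$. Theorem 1 therefore applies. The linear map $(u,z)\mapsto h$ is onto, so it sends open sets of cues to open sets. ∎

## VI. Discussion

We have shown that, for long delays, reverse replay follows from storing a closed sequence as an attracting loop. It does not depend on a particular plasticity rule or on symmetry. On unbiased maps, the discrete replay modes of Ref. [6] are a special case of geodesics sorted by homotopy class.

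### A. Relation to previous work

The mechanism and its interpretation as replay are due to Reich et al. [6]. Parks and Kilpatrick [13] found discrete speeds in both directions in delay-coupled rings with even kernels, and studied their linear stability. Yanchuk and Sieber [14] described rotating waves and their spectra in general delay systems with circular symmetry. All three analyses use that symmetry. Standard persistence theory extends a stable wave to nearby networks, but with a tolerance that depends on the delay. Theorem 1 needs no symmetry, and its tolerance is uniform in the delay.

Treating a long delay as a spatial coordinate is an established idea [15, 17]. Rigorous amplitude equations have been derived for scalar equations near an equilibrium [16]. Theorems 2 and 3 concern motion of large amplitude on a manifold, and Theorem 3 holds for all time.

The alternation of smoothing and pattern completion resembles diffusion-generated motion [18], which is known to approximate the harmonic map flow [19]. Here the smoothing comes from the causal rate filter, and the twist and bias come from the network. Milišić [20] obtained the harmonic map flow from a different delay problem, with short memory and an existing spatial diffusion. Our cone argument follows the idea of differential positivity [21]. Deriving a bound from rescaling and a Liouville theorem goes back to Gidas and Spruck [22].

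### B. Biophysical relevance

On a loop with $0<\alpha<1$, the slowest forward and reverse speeds are approximately $\alpha/(d+\tau)$ and $(1-\alpha)/(d+\tau)$. They add up to one lap per latency, whatever the learning rule. Together with Proposition 2, this is a restrictive prediction. The mechanism applies to codes that repeat within a few latencies of replay time.

Our thresholds come from compactness arguments, so we do not certify the ratio $d/\tau=2.5$ used in Ref. [6]. They also depend on the mode or on the cue's speed bound. We assume a single delay. Proposition 1 needs a smooth autocorrelation, which excludes the rate profiles with corners that a Heaviside response produces during learning. In dimension two or more, we have not determined the long-time behavior of biased networks.

### C. Initiation of replay

Our results start from slow cues near the stored map. Under the hypotheses of Theorem 3, such a cue does not have to contain an ordered reverse sequence. On a loop it has to supply one integer, and the network does the ordering. How a brief or unstructured input chooses this integer depends on the network far from the stored map, and remains open.

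## Appendix A: Asymptotic position

We prove Lemma 1. By the Hahn–Banach theorem and compactness, some bounded linear map from $X$ to a Euclidean space restricts to an embedding of $\xi(M)$. Composing it with a tubular projection gives a smooth map $Q$ into $M$ with $Q\xi=\mathrm{id}$.

Put $\Theta_n=R^{-n}QF_0^n$. The maps $QF_0-RQ$ and $\mathrm{id}-\xi Q$ vanish on $\xi(M)$, so Eq. (3) gives

$$|\Theta_{n+1}x-\Theta_nx|+|F_0^nx-\xi(R^n\Theta_nx)|\le C\lambda^n\operatorname{dist}(x).$$

Hence $\Theta=\lim\Theta_n$ exists and satisfies Eq. (4).

Since $|\Theta x-Qx|\le C\operatorname{dist}(x)$, we get $|F_0^nx-F_0^n\xi(p)|\le C|x-\xi(p)|$. Thus $DF_0^n$ is bounded on $\xi(M)$, uniformly in $n$. Given $b>0$, choose $n_0$ with $\|DF_0^{n_0}\|<e^{bn_0}$ on a neighborhood of $\xi(M)$. All orbits from a fixed tube enter this neighborhood in bounded time and stay there. So $\|DF_0^n\|\le C_be^{bn}$ along these orbits.

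By the chain rule, a derivative of $F_0^n$ of order at most six is a sum of polynomially many terms. Each term has boundedly many factors, which are either bounded or of the form $DF_0^j$ with $j\le n$. Thus $\Theta_{n+1}-\Theta_n$ is $O(\lambda^n)$ in $C^0$ and $e^{o(n)}$ in $C^6$. Interpolation along line segments, followed by polarization, shows that it decays exponentially in $C^5$ on a smaller tube. ∎

## Appendix B: Estimates for slow activity

**Lemma 2.** *There are $c_1,a,T_1>0$ and $C_1\ge1$, depending only on $F_0$, such that the following holds for Eq. (2). Suppose that $d\ge1$, $c\le c_1$, $|\eta|\le c^2$ and the cue is $c$-slow.*

*(i) As long as $|\dot\theta|\le c$ on $[0,t]$, the solution continues, is $C_1c$-slow, and satisfies*

$$|r-\xi(\theta)|+|\dot r-D\xi(\theta)\dot\theta|\le C_1(c^2+ce^{-at/d}). \tag{B1}$$

*(ii) For $t\le T_1d/c^2$, the solution is $C_1c$-slow and $|\dot\theta|\le C_1c$.*

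*Proof.* Fix $\mu\in(\lambda,1)$ and $n_1$ with $C\lambda^{n_1}\le\mu^{n_1}$, where $C$ is from Eq. (4). Define

$$Z_j=F_0^j-\xi f^j\Theta,\qquad \rho(x)=\sum_{j<n_1}\mu^{-j}|Z_j(x)| .$$

Since $Z_jF_0=Z_{j+1}$ and $|Z_0|\ge\operatorname{dist}$, we have

$$\operatorname{dist}\le\rho\le C_2\operatorname{dist},\qquad \rho\circ F_0\le\mu\rho . \tag{B2}$$

Let $y=r+\dot r=F_0(r(t-d))+\eta$. While $\operatorname{dist}(r)$ and $|\dot r|$ are below a small constant $c_*$, Taylor's formula gives $DZ_j(r)\dot r=Z_j(y)-Z_j(r)+O(|\dot r|^2)$. Write $\rho(t)$ for $\rho(r(t))$ and $D^+$ for the upper right derivative. Convexity of the norm and Eq. (B2) yield

$$D^+\rho(t)\le-\rho(t)+\mu\rho(t-d)+C(|\eta|+|\dot r|^2). \tag{B3}$$

The case $j=0$ yields

$$|\dot r-D\xi(\theta)\dot\theta|\le C\big(\rho(t)+\rho(t-d)+|\eta|+|\dot r|^2\big). \tag{B4}$$

Expanding $\Theta(y)=R\theta(t-d)+O(|\eta|)$ around $r$ yields

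$$\dot\theta=-\theta+R\theta(t-d)+\mathcal N,\qquad \mathcal N=-\tfrac12D^2\Theta(r)[\dot r,\dot r]+O(|\dot r|^3+|\eta|). \tag{B5}$$

(i) Consider the maximal interval on which $\rho<2C_2c$ and $|\dot r|<c_*$. For small $c_*$, the quadratic term in Eq. (B4) can be absorbed, so $|\dot r|\le Cc$. Choose $a>0$ with $a+\mu e^a\le1$. For a suitable $C'$, the function $C'c^2+C_2ce^{-at/d}$ is a supersolution of Eq. (B3) that dominates $\rho$ on $[-d,0]$. It therefore dominates $\rho$ throughout. For small $c$, both defining inequalities improve strictly, so neither can fail first. Equation (B1) now follows from Eq. (B4).

(ii) Let $c'=2\max(1,\sup\|D\Theta\|)\,c$, so that $|\dot\theta|\le c'/2$ on the cue. As long as $|\dot\theta|\le c'$, part (i) gives $|\mathcal N|\le Cc^2$. Let $e_j$ be the density of a sum of $j$ independent unit exponential variables, and set $\mathcal N=0$ for $t<0$. Then

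$$\theta(t)=\theta^h(t)+\sum_{0\le j\le t/d}R^j(e_{j+1}*\mathcal N)(t-jd),$$

where $\theta^h$ solves Eq. (B5) without $\mathcal N$, from the same history. Its derivative solves the same homogeneous equation. Since $R$ is orthogonal, $|\dot\theta^h|\le c'/2+Cc^2$. The total variation of $e_j$ is $2\max e_j\le2j^{-1/2}$. Hence

$$|\dot\theta(t)|\le c'/2+Cc^2\sqrt{1+t/d}.$$

This is less than $c'$ for $t\le T_1d/c^2$, if $T_1$ and $c_1$ are small. Apply (i) with $c'$ and enlarge $C_1$. ∎

## Appendix C: Compactness of rescaled solutions

**Lemma 3.** *Consider a sequence of solutions of Eq. (2), with parameters $\epsilon\to0$, $\epsilon L\ge1$, $\sup|\eta|=o(\epsilon^2)$ and times $t_0,t_1$. Suppose that they are $O(\epsilon)$-slow on $[-d,t_1]$. Let $I$ be an open interval such that, for each $T\in I$, eventually $t_0+TL/\epsilon^2\in[0,t_1]$. Put*

$$\gamma_n(s)=R^{-n}\theta(t_0+nL+s/\epsilon).$$

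*Then a subsequence of $\gamma_{\lfloor T/\epsilon^2\rfloor}(s)$ converges, together with its $s$-derivative, locally uniformly on $I\times\mathbb R$. The limit is a classical solution of Eq. (6) with bounded $\gamma_s$.*

*Proof.* **Recursion.** Extend $\theta$ by constants outside $[-d,t_1]$, and define $\mathcal N$ on all of $\mathbb R$ by the first equation in (B5). Then $\mathcal N$ is bounded, the $\gamma_n$ are uniformly Lipschitz, and

$$\theta(t)=\int_0^\infty e^{-v}\big(R\theta(t-d-v)+\mathcal N(t-v)\big)\,dv .$$

Put $G_j(s)=\epsilon^{-1}e_j(s/\epsilon+j)$ and $g_n(s)=\epsilon^{-2}R^{-n}\mathcal N(t_0+nL+s/\epsilon-1)$. The last identity becomes $\gamma_{n+1}=G_1*(\gamma_n+\epsilon^2g_{n+1})$. Iterating,

$$\gamma_n=G_l*\gamma_{n-l}+\epsilon^2\sum_{j=1}^lG_j*g_{n+1-j}. \tag{C1}$$

The probability density $G_j$ has mean zero and variance $j\epsilon^2$. In the total variation norm,

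$$\|G_j'\|\le2(j\epsilon^2)^{-1/2},\qquad \|G_j''\|\le C(j\epsilon^2)^{-1}\quad(j\ge2). \tag{C2}$$

The second bound follows from the first by splitting $G_j$ into two convolution factors.

**Localization.** Let $n\epsilon^2$ range over a compact subset of $I$, and let $|s|\le2\epsilon^{-1/2}$. Then $|s|/\epsilon=o(L/\epsilon^2)$. The corresponding times therefore lie in $[\beta L/\epsilon^2,t_1]$ for some $\beta>0$. By Eqs. (B1) and (B5), uniformly in this region,

$$g_n(s)=-\tfrac12R^{-n}B(R^n\gamma_n)[R^n\gamma_n',R^n\gamma_n']\Big|_{s-\epsilon}+o(1). \tag{C3}$$

In particular, $g_n$ is bounded there. Elsewhere $g_n=O(\epsilon^{-2})$.

We have $\int e^{\pm s}G_j\,ds\le e^{j\epsilon^2}$ and $G_j'=\epsilon^{-1}(G_{j-1}(\cdot+\epsilon)-G_j)$, where $G_0$ is the unit mass at zero. For $j=O(\epsilon^{-2})$, both $G_j$ and $|G_j'|$ thus give mass $O(\epsilon^{-1}e^{-1/\sqrt\epsilon})$ to $\{|s|>\epsilon^{-1/2}\}$. So we may discard $g_n$ outside the region above. This changes Eq. (C1) and its derivative by $o(1)$ on bounded sets of $s$.

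**Equicontinuity.** On compact subsets of $I\times\mathbb R$, Eq. (C1) gives

$$|\gamma_n-\gamma_{n-l}|\le C(\epsilon\sqrt l+\epsilon^2l)+o(1). \tag{C4}$$

By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a continuous $\gamma$.

Next differentiate Eq. (C1), with $l\epsilon^2$ close to a small fixed positive number. The first term is uniformly Lipschitz by Eq. (C2). The term $j=1$ is $O(\epsilon)$. For $j\ge2$, Eq. (C2) gives

$$\|G_j'(\cdot+h)-G_j'\|_{L^1}\le C|h|^{1/2}(j\epsilon^2)^{-3/4}.$$

Summing over $j$, we obtain $|\gamma_n'(s+h)-\gamma_n'(s)|\le C|h|^{1/2}+o(1)$ for $|h|\le1$. Comparison with difference quotients shows that $\gamma_n'$ converges locally uniformly to $\gamma_s$, which is continuous and bounded.

**The limit equation.** Pair $\gamma_{n+1}-G_1*\gamma_n=\epsilon^2G_1*g_{n+1}$ with $\varphi(n\epsilon^2,\cdot)$, for a test function $\varphi$, and sum over $n$. Summation by parts and Taylor's formula show that the left side tends to $-\iint\gamma\cdot(\varphi_T+\frac12\varphi_{ss})$.

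On the right side, group the indices into blocks of fixed length $J$. Within a block, $\gamma_n$ and $\gamma_n'$ vary by $o(1)$. By Eq. (5) and the invariance of $\bar B$, the block average of $R^{-n}B(R^n\cdot)[R^n\cdot,R^n\cdot]$ tends to $\bar B$ as $J\to\infty$, uniformly in the block. Using Eq. (C3), and letting first $\epsilon\to0$ and then $J\to\infty$, the right side tends to $-\frac12\iint\bar B(\gamma)[\gamma_s,\gamma_s]\cdot\varphi$.

So Eq. (6) holds in distributions, with a bounded nonlinear term. Interior $L^p$ and Schauder estimates [23] make $\gamma$ classical. ∎

## Appendix D: Proof of Theorem 1

Let $\varsigma$ be the sign of $\alpha+k$. We regard Eq. (1) as Eq. (2) with $\eta=(F-F_0)(r(t-d))$.

**Step 1: an invariant cone.** Let $\ell_x(v)$ be the derivative of the lifted position $\Theta$ at $x$ in direction $v$. Define

$$S_x(v)=\sum_{j<n_1}\mu^{-j}|DZ_j(x)v|,\qquad \Phi(x,v)=\varsigma\ell_x(v)-S_x(v).$$

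The function $\Phi$ is concave and positively homogeneous in $v$. It is Lipschitz in $x$ with constant $C|v|$. Since $v=DZ_0(x)v+\xi'(\Theta x)\ell_x(v)$, we also have

$$|v|\le C\big(|\ell_x(v)|+S_x(v)\big). \tag{D1}$$

For $x\in\xi(M)$, we have $S_x(v)=\lim_{h\downarrow0}\rho(x+hv)/h$. Equations (4) and (B2) then give

$$\Phi(F_0x,DF_0(x)v)\ge\varsigma\ell_x(v)-\mu S_x(v)=\tfrac{1-\mu}2\big(\varsigma\ell_x(v)+S_x(v)\big)+\tfrac{1+\mu}2\Phi(x,v).$$

By Eq. (D1), the right side is at least a fixed positive multiple of $|v|$ when $\Phi(x,v)\ge0$. All terms depend uniformly continuously on the data for $|v|=1$. Hence there is $b>0$ such that

$$\Phi(x',v)\ge0\quad\Longrightarrow\quad\Phi(F(x),DF(x)v)\ge b|v| \tag{D2}$$

whenever $\operatorname{dist}(x)$, $|x'-x|$ and $\|F-F_0\|_{C^1}$ are at most $b$.

**Step 2: direction is preserved.** Put $y=r+\dot r$ and $\psi=\Phi(y,\dot r)$. Call a cue *ordered* if $\psi>0$ on $[-d,0]$, for both one-sided derivatives at $0$. For $t>0$, except at $t=d$,

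$$\dot y=DF(r(t-d))\,\dot r(t-d),\qquad \ddot r=\dot y-\dot r .$$

Concavity gives $\dot\psi\ge-\psi+\Phi(y,\dot y)-C|\dot y||\dot r|$ almost everywhere. If $\psi(t-d)\ge0$, we apply Eq. (D2) with $x=r(t-d)$ and $x'=y(t-d)$. It yields

$$\dot\psi\ge-\psi+(b-C|\dot r(t)|)\,|\dot r(t-d)| .$$

There is therefore $b'>0$ such that an ordered cue has $\psi(t)\ge e^{-t}\psi(0^+)>0$ as long as the solution is $b'$-slow. By Eq. (D1), $\psi>0$ implies $\varsigma\ell_y(\dot r)\ge|\dot r|/C>0$. Since $\dot\vartheta=\ell_y(\dot r)+O(|\dot r|^2)$, we get $\varsigma\dot\vartheta>0$ after decreasing $b'$.

**Step 3: the speed stays small.** Call a cue *$c$-admissible* if it is $c$-slow and ordered, and $|\vartheta(0)-\vartheta(-d)-\alpha-k|<\frac12$. We claim that there are $A\ge1$ and $c_0>0$ with the following property:

> If $c\le c_0$, $\|F-F_0\|_{C^1}\le c^2$ and $d\ge1/c$, then every $c$-admissible cue has $|\dot\vartheta|<Ac$ for all $t\ge0$.

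Suppose not. Then there is a sequence of counterexamples with $A\to\infty$ and $\epsilon:=Ac\to0$. Let $t_0$ be the first time at which $|\dot\vartheta|=\epsilon$.

By Lemma 2(ii), $t_0\ge T_1d/c^2=A^2T_1d/\epsilon^2$. By Lemma 2(i), the solution is $C_1\epsilon$-slow up to $t_0$. Restarting Lemma 2(ii) at $t_0$, it stays $O(\epsilon)$-slow for a further time $T_2L/\epsilon^2$, with $T_2>0$ fixed. Also $|\eta|\le c^2=o(\epsilon^2)$. Lemma 3 therefore gives a solution $\gamma$ of Eq. (6) on $(-\infty,T_2)\times\mathbb R$ with

$$|\gamma_s(0,0)|=1 .$$

By Step 2, $\vartheta$ is monotone up to $t_0$. By Eq. (B5), $\vartheta(t)-\vartheta(t-d)-\alpha$ is within $C\epsilon$ of an integer, and by continuity this integer is $k$. Thus

$$|\vartheta(t)-\vartheta(t-d)-\alpha-k|\le C\epsilon\qquad(0\le t\le t_0). \tag{D3}$$

Since $\epsilon d\ge A\to\infty$, each bounded interval of $s$ eventually corresponds to less than one delay. So for $T\le0$, the real lift of $\gamma(T,\cdot)$ is monotone, with total variation at most $|\alpha+k|$ on the whole line.

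This lift satisfies $\gamma_T=\frac12(\gamma_{ss}+\Gamma(\gamma)\gamma_s^2)$. Choose $\Psi$ with $\Psi'>0$ and $\Psi''=\Gamma\Psi'$. The Cole–Hopf transform $v=\Psi(\gamma)$ solves $v_T=\frac12v_{ss}$. It is bounded on each strip $[T',0]\times\mathbb R$, so it evolves there by the heat kernel. Its limits at $s=\pm\infty$ are therefore independent of $T$. By monotonicity, $V=\int|v_s|\,ds$ is a finite constant. Hence

$$|v_s(0,0)|\le V/\sqrt{2\pi|T'|}\to0\qquad\text{as }T'\to-\infty .$$

This contradicts $|\gamma_s(0,0)|=1$ and proves the claim.

**Step 4: conclusion.** Fix $c\le c_0$ small and put $\delta=c^2$. Apply Lemma 2(i) with $Ac$ in place of $c$. Together with Step 2 and Eq. (D3), it gives all the conclusions of the theorem for $c$-admissible cues.

It remains to find an open set of them. Put $\beta=c/(4\sup|\xi'|)$, and take $r(t)=\xi(\nu t)$ with $\nu d=\alpha+k-\varsigma\beta$. For small $c$, the speed $\nu$ has sign $\varsigma$, and

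$$\dot r(0^+)=\xi(\varsigma\beta)-\xi(0)+O(c^2)=\varsigma\beta\,\xi'(0)+O(c^2).$$

Since $\Phi(\xi(p),\varsigma\xi'(p))=1$, we get $\psi(0^+)=\beta+O(c^2)>0$. On the cue, $\psi=|\nu|(1+O(|\nu|))$. For all $d$ above some $d_0\ge1/c$, the cue is thus ordered and $c/2$-slow. All conditions of $c$-admissibility hold strictly, so they hold on a $C^1$ neighborhood. ∎

## Appendix E: Proof of Theorem 2

Put $\epsilon=1/L$ and fix $K'>\max(C_1K,\sup|\gamma_s|)$. Let $t_*$ be the first time at which $L|\dot\theta|=K'$, or $T_*L^3$ if that is earlier.

By Lemma 2(ii), $t_*/L^3$ is bounded below. By Lemma 2(i), and by Lemma 2(ii) restarted at $t_*$, the solution is $O(\epsilon)$-slow up to $t_*+T_2L^3$ for a fixed $T_2>0$. Pass to a subsequence with $t_*/L^3\to T'$. Lemma 3 with $t_0=0$ gives a limit $\tilde\gamma$ on $(0,T'+T_2)\times\mathbb R$. It is twisted, because $\gamma_n(s+1)=R\gamma_{n+1}(s)$.

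We next identify its initial value. On $[-1,0]$, we have $\gamma_0\to\gamma^0$, and Eq. (B5) gives $|\gamma_{n+1}-\gamma_n|\le C\epsilon$. The first $n_0=\lceil3\epsilon^{-1/2}\rceil$ steps therefore change $\gamma_n$ by $o(1)$. For $n>n_0$, the forcing $g_n$ on $|s|\le2\epsilon^{-1/2}$ is evaluated at positive times, so it is bounded. Equation (C4) thus holds starting from level $n_0$, and

$$|\gamma_n-\gamma^0|\le C\epsilon\sqrt n+o(1)\quad\text{on }[-1,0],\qquad 0\le n\epsilon^2\le T'+T_2/2 . \tag{E1}$$

So $\tilde\gamma$ has initial value $\gamma^0$. By Duhamel's formula, the bounded function $m(T)=\|\gamma(T)-\tilde\gamma(T)\|_{W^{1,\infty}}$ satisfies

$$m(T)\le C\int_0^T(T-S)^{-1/2}m(S)\,dS .$$

Hence $\tilde\gamma=\gamma$ up to time $T'$.

Write $t=(n+s)L$ with $s\in(-1,0]$. Then $\theta(t)=R^n\gamma_n(s)$ and $\gamma(T,t/L)=R^n\gamma(T,s)$, while $t/L^3=n\epsilon^2+O(\epsilon^2)$. Lemma 3 and Eq. (E1) give both stated limits up to time $t_*$. In particular, $L|\dot\theta(t_*)|\le\sup|\gamma_s|+o(1)<K'$, so eventually $t_*=T_*L^3$. Every subsequence has a further subsequence for which this holds, which proves the theorem. ∎

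## Appendix F: Proof of Theorem 3

**Properties of the flow.** Equation (6) has local solutions for Lipschitz twisted data, by the usual contraction argument. Duhamel's formula shows that $\gamma_s(T)$ equals the heat evolution of $\gamma^0_s$ up to $O(\sqrt T)$. The function $q=|\gamma_s|^2$ is 1-periodic. For $\Gamma=0$, it satisfies

$$q_T=\tfrac12q_{ss}-|\nabla_s\gamma_s|^2 .$$

On a loop with constant $\Gamma$, there is an additional term $\Gamma\gamma_sq_s=\frac23\Gamma(\gamma_s^3)_s$. We use three consequences.

**(P1)** By the maximum principle, $\sup q$ does not increase, so the solution is global. Also $E(\gamma(T))\to E(\gamma^0)$ as $T\to0$, and $\frac{d}{dT}E=-\int_{-1}^0|\nabla_s\gamma_s|^2ds$. Thus $E(\gamma(T))=E(\gamma^0)$ for some $T>0$ only if $\gamma$ is a twisted geodesic at all times in $(0,T]$.

**(P2)** For every $E_*$ there is $\Lambda$ such that $E(\gamma^0)\le E_*$ implies $|\gamma_s|\le\Lambda$ for $T\ge1$. For $\Gamma=0$, compare $q$ with the heat equation. For constant $\Gamma\ne0$, the function $v=e^{\Gamma\gamma}$ solves the heat equation, and $|\gamma^0(s')-\gamma^0(s)|\le\sqrt{E_*}(1+|s'-s|)$. This bounds $\gamma_s=v_s/(\Gamma v)$ at $T=1$, and (P1) does the rest.

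**(P3)** Call a number *regular* if it is not the energy of a twisted geodesic. Regular numbers are dense. Indeed, let $n$ be large and sample a twisted geodesic at spacing $1/n$. This gives a critical point of $n\sum_{i<n}\operatorname{dist}_M(p_i,p_{i+1})^2$, where $p_n=fp_0$, and the critical value is its energy. The function is smooth where consecutive points are close, so Sard's theorem applies.

**Two restart claims.** Fix a regular $E_*>(K\sup\|D\Theta\|)^2$, take $\Lambda$ from (P2), and put $K_*=1+\max(K,\Lambda\sup\|D\xi\|)$. Call a time $t_0$ *good* if the solution is $K_*/L$-slow on $[t_0-d,t_0]$ and $E(\omega_{t_0})\le E_*$. Time $0$ is good.

**(a)** Fix a regular $E'\le E_*$. For large $L$ and small $\delta$, the following holds. If $t_0$ is good and $E(\omega_{t_0})\le E'$, then the solution is $O(1/L)$-slow up to $t_0+2L^3$. Moreover, every $t\in t_0+[L^3,2L^3]$ is good and has $E(\omega_t)\le E'$.

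**(b)** There is $\beta>0$ such that, for large $L$ and small $\delta$, the following holds. Suppose that $t_0$ is good and that some $\omega_t$ with $t\in t_0+[L^3,2L^3]$ is more than $\kappa$ away in $C^1$ from every twisted geodesic. Then $E(\omega_{t_0+2L^3})\le E(\omega_{t_0})-\beta$.

To prove either claim, take a sequence of counterexamples with $L\to\infty$ and $\delta\to0$, and in case (b) also $\beta\to0$. Along a subsequence, $\omega_{t_0}\to\gamma^0$ uniformly and $(t-t_0)/L^3\to T\in[1,2]$. Lower semicontinuity gives $E(\gamma^0)\le\liminf E(\omega_{t_0})$.

By (P1), Theorem 2 applies from time $t_0$, with a slowness bound that depends only on $K_*$. It shows that $\omega_t$ is $o(1)$-close in $C^1$ to a translate in $s$ of $\gamma(T,\cdot)$. Such a translate has the same energy.

In case (a), $E(\gamma(T))<E'$, since equality would make $E'$ the energy of a twisted geodesic. So eventually $E(\omega_t)\le E'$. By (P2) and Eq. (B1), the time $t$ is eventually good. This is a contradiction.

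In case (b), we get $E(\gamma(2))\ge E(\gamma^0)$. By (P1), $\gamma(T,\cdot)$ is a twisted geodesic, which is again a contradiction.

**Conclusion.** By (P3), choose a finite set of regular levels in $(0,E_*]$ that contains $E_*$ and meets every subinterval of $[0,E_*]$ of length $\frac12\min(\beta,\kappa)$. Choose $L_0$ and $\delta$ so that (b) holds, and (a) holds for each level.

Iterating (a) with $E'=E_*$ shows that the solution is global and $O(1/L)$-slow, and that all $t\ge L^3$ are good. The closed-up window depends continuously on $t$, which proves part 1. Iterating (a) with the least level at or above $E(\omega_0)$ proves part 2.

For part 3, let $E_i$ be the least level at or above $E(\omega_{iL^3})$. By (a), the sequence $E_i$ does not increase. Suppose that $[(i+1)L^3,(i+2)L^3]$ contains a window more than $\kappa$ from every twisted geodesic. Then (b) gives $E_{i+2}<E_i$. The number of such intervals is therefore at most twice the number of levels, and we add the initial interval $[0,L^3]$. Finally, we may assume $\kappa$ so small that a twisted geodesic within $\kappa$ of a window has the same class. ∎
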